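\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{exa}{Example}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Green Routing Game with Unequal Deadlines:\\ Necessary and Sufficient Conditions for Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the green routing game, logistic operators divide their freight between taxed combustion vehicles and electric vehicles, which pay only for late delivery. Equilibrium costs are known to be unique when all operators have the same delay costs. We remove this restriction for convex differentiable delay costs and positive pollution costs. Equilibrium costs are unique for all demands and pollution costs if and only if no operator has a longer cost-free interval than another on two routes. For a single game, the equilibrium loads are unique if and only if a cut condition holds at one equilibrium, and this remains true under polymatroid constraints. When the operators share the route durations but have their own deadlines and penalties, we classify all instances. The classification is exact for the costs, except in one regime with three or more operators. There it is exact for the loads and, for regular penalties, exact for the costs up to an arbitrarily small perturbation. Finally, deciding whether the equilibrium costs are unique is coNP-hard already for three operators.
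\end{abstract}

\section{INTRODUCTION}

Road freight is being moved from internal combustion engine vehicles (ICEVs) to electric vehicles (EVs). Electric trucks of competing operators queue at the same charging stations, so the effect of a pollution tax depends on how the operators react to each other. A regulator can predict this effect only if the Nash equilibria (NE) agree on the outcome.

Sasahara, D\'an, Amin, and Sandberg~\cite{SDAS} modeled this situation as the green routing game, an atomic splittable game on parallel routes. Because punctual deliveries are not penalized, each delay cost vanishes on an initial interval of loads. Their main theorem states that the NE is essentially unique, meaning that all NE give the same costs, if all players have identical delay costs. They also point out that this can fail otherwise. Operators rarely promise the same delivery times, and the result does not say what happens then.

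The general literature on uniqueness excludes such cost-free intervals. With strictly increasing marginal costs, uniqueness holds on parallel links~\cite{ORS} and on nearly parallel networks~\cite{RS}, and it can fail on other networks~\cite{BFHH}. Harks and Timmermans~\cite{HT} proved it for a class of polymatroid action sets. Harks~\cite{HarksPoly} recently proved it for all polymatroids with strictly increasing, convex, continuously differentiable player-specific costs. His characterization of the player-independent cost classes that give uniqueness on arbitrary convex action sets~\cite{HarksMono} also requires strictly increasing marginal costs.

This paper replaces the assumption of identical costs by conditions that are necessary as well as sufficient. The delay costs are convex and continuously differentiable, and the pollution costs are positive. The results are as follows.
\begin{enumerate}
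\item In any polymatroid game with nondecreasing costs of this kind, all NE have the same loads if and only if a cut condition holds at one NE (Theorem~\ref{thm:cut}). This contains \cite[Theorem~4.1]{HarksPoly}.
\item For given delay costs, the NE of the green routing game is essentially unique for all demands and pollution costs if and only if no player has a longer cost-free interval than another player on two routes (Theorem~\ref{thm:intervals}). Only the intervals matter. The proof also covers all of \cite[Theorem~1]{SDAS}.
\item For common route durations and individual deadlines, we classify every instance by means of one distinguished NE (Theorem~\ref{thm:deadlines}). In one regime with at least three players, the test is exact for the loads, while its necessity for the costs needs regular penalties and a small perturbation. An example shows that the perturbation cannot be omitted. We deduce which demands give essential uniqueness for all penalties and pollution costs (Corollary~\ref{cor:demands}).
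\item Deciding essential uniqueness is coNP-hard for three players, linear durations, and quadratic penalties (Theorem~\ref{thm:hard}).
\end{enumerate}

Several tools are borrowed. The sufficiency proof of Theorem~\ref{thm:cut} examines the equality case of the exchange argument in~\cite{HarksPoly}, whose parallel-link form goes back to~\cite{ORS}. Replies to a fixed aggregate are due to Selten~\cite{Selten}, and recovering flows from loads by a quadratic program is credited to Swamy in~\cite{BL}. Our distinguished NE combines Nash and Wardrop behavior, as do the mixed equilibria of~\cite{BAKP}.

Sec.~\ref{sec:model} recalls the game. Sec.~\ref{sec:ana} derives the uniqueness conditions, and Sec.~\ref{sec:hard} proves the hardness result. Sec.~\ref{sec:num} works out examples, and Sec.~\ref{sec:conc} concludes.

\subsection*{Notation}
For a vector $z$ and an index set $S$, we write $z(S):=\sum_{e\in S}z_e$. The unit vectors are denoted by $\one_e$, and $(t)_+:=\max\{t,0\}$. A direction $h$ is \emph{feasible} at a point $z$ of a polytope if $z+\epsilon h$ lies in the polytope for all small $\epsilon>0$.

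\section{GREEN ROUTING GAME}
\label{sec:model}

The players are $\mc{I}=\{1,\ldots,N\}$ and the EV routes are $\mc{R}=\{1,\ldots,R\}$. The set of resources is $\mc{E}=\{0\}\cup\mc{R}$, where $0$ stands for the ICEVs. Player $i$ has demand $D^i\geq0$ and chooses $x^i$ from
\[
 \mc{X}^i=\{z\in\mathbb{R}_+^{\mc{E}}: z(\mc{E})=D^i\}.
\]
She \emph{uses} $e$ if $x^i_e>0$. The \emph{load} of $e$ is $X_e=\sum_i x^i_e$, and the loads of a profile $y$ are likewise denoted by $Y_e$. Her cost is
\[
 \textstyle J^i(x)=\alpha^ix^i_0+\sum_{r\in\mc{R}}x^i_r\,c^i_r(X_r),
\]
where $\alpha^i>0$ is the pollution cost. We set $c^i_0\equiv\alpha^i$.

\begin{assum}\label{as:convex}
Each delay cost $c^i_r$, $r\in\mc{R}$, is convex and continuously differentiable. For some $\chi^i_r\in[0,\infty)$, it is zero on $[0,\chi^i_r]$ and strictly increasing on $[\chi^i_r,\infty)$.
\end{assum}

This is \cite[Assumption~1]{SDAS} with one derivative instead of two. Route $r$ is \emph{cost-free} for player $i$ if $X_r\leq\chi^i_r$, and \emph{slack} for her if $X_r<\chi^i_r$.

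\begin{defin}
A profile $x$ is a NE if every $x^i$ minimizes $J^i(\cdot,x^{-i})$ over $\mc{X}^i$. The NE is \emph{essentially unique} if each player has the same cost at all NE.
\end{defin}

Each $J^i$ is continuous and convex in $x^i$, so a NE exists~\cite{Rosen}. An action is a best response if and only if it uses only resources that minimize the marginal cost
\[
 \beta^i_e(x):=c^i_e(X_e)+x^i_e\,c^{i\prime}_e(X_e).
\]
Players without demand can be deleted. Every other player who plays a best response has two properties.
\begin{itemize}
\item[(P1)] Her cost is zero if and only if she has a cost-free route. In that case she uses only cost-free routes.
\item[(P2)] She uses route $r$ only if $c^i_r(X_r)<\alpha^i$. Hence her cost is below $\alpha^iD^i$ if and only if she uses EVs.
\end{itemize}
Property (P1) holds because the cost-free routes are exactly the resources of marginal cost zero. For (P2), a used route has $\beta^i_r\leq\alpha^i$, and either $c^i_r(X_r)=0$ or $c^i_r(X_r)<\beta^i_r$. We call the player \emph{free} if her cost is zero and \emph{paying} otherwise. A paying player has $c^{i\prime}_r(X_r)>0$ on every route.

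\section{EQUILIBRIUM ANALYSIS}
\label{sec:ana}

\subsection{Multiple NE under Unequal Intervals}

\begin{exa}\label{ex:first}
Let $N=R=2$, $(D^1,D^2)=(4,10)$, $\alpha^1=\alpha^2=1$, $c^1_r(X)=(X-3)_+^2$, and $c^2_r(X)=(X-1)_+^2$. With $w=1/\sqrt3$, both
\[
 \big((0,2,2),(10,0,0)\big),\quad \big((0,3,1),(10-w,0,w)\big)
\]
are NE. Player 2 pays $10$ at the first and $10-2w/3$ at the second.
\end{exa}

Player 1 is indifferent between the two routings, but player 2 is not. The next lemma shows that this effect does not depend on the shape of the costs.

\begin{lem}\label{lem:two}
Let Assumption~\ref{as:convex} hold and let $N=2$. Suppose that at a NE $x$ player 2 is paying, and player 1 uses only routes that are slack for her. Suppose also that player 2 uses two routes $r\neq s$ with $x^1_r>0$ and $X_s<\chi^1_s$. Then the NE is not essentially unique.
\end{lem}
\begin{proof}
Let player 1 move an amount $\delta\geq0$ from $r$ to $s$. Let $w(\delta)$ be a best response of player 2 and $V(\delta)$ its cost. At $\delta=0$ her cost is convex, and strictly convex near $x^2$, so $x^2$ is her only best response. By compactness, $w(\delta)\to x^2$ as $\delta\to0$. Hence on some interval $(0,\delta_0)$ player 1 still has zero cost, while player 2 is paying and uses $r$ and $s$. These profiles are NE.

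Suppose that $V$ is constant on $(0,\delta_0)$, and fix $\delta$ in this interval. For small $|\epsilon|$, player 2 can answer the move $\delta+\epsilon$ by $w(\delta)+\epsilon(\one_r-\one_s)$. This keeps all loads unchanged, so her cost is affine in $\epsilon$. It is at least $V(\delta+\epsilon)=V(\delta)$, with equality at $\epsilon=0$. It is therefore constant, and all these answers are best responses. However, her marginal cost on $r$ strictly increases with $\epsilon$, and that on $s$ strictly decreases. They cannot remain equal, which is a contradiction.
\end{proof}

\subsection{Condition for Uniqueness of the Loads}

This subsection treats a larger class of games. In a \emph{polymatroid game}, $\mc{E}$ is any finite set, $J^i(x)=\sum_e x^i_ec^i_e(X_e)$, and
\[
 \mc{X}^i=\{z\geq0: z(S)\leq\rho^i(S)\ \forall S\subseteq\mc{E},\ z(\mc{E})=\rho^i(\mc{E})\},
\]
where $\rho^i$ is nondecreasing and submodular with $\rho^i(\emptyset)=0$. Each $c^i_e$ is convex, nondecreasing, and continuously differentiable. We let $\chi^i_e\in[0,\infty]$ be the supremum of the loads at which $c^i_e$ equals $c^i_e(0)$. The green routing game has $\rho^i(S)=D^i$ for $S\neq\emptyset$. The larger class also allows charging fees, restricted access to routes, and limits on the size of an EV fleet.

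Fix a NE $x$. Let $M^i$ be the set of minimizers over $\mc{X}^i$ of
\[
 \textstyle Q^i(z):=\sum_e\big(c^i_e(X_e)z_e+\frac12c^{i\prime}_e(X_e)z_e^2\big).
\]
At a profile with loads $X$, the gradient of $Q^i$ is the marginal cost vector. Such a profile is therefore a NE if and only if its actions lie in the sets $M^i$. Since $Q^i$ is a convex separable quadratic,
\begin{equation}\label{eq:steep}
 z\in M^i,\quad c^{i\prime}_e(X_e)>0\quad\Longrightarrow\quad z_e=x^i_e .
\end{equation}
For $S\subseteq\mc{E}$, put $S^i:=\{e\in S:X_e<\chi^i_e\}$ and
\[
 m^i(S):=\min\{z(S): z\text{ maximizes }z(S^i)\text{ over }M^i\}.
\]
This is the least amount that player $i$ places on $S$ when she breaks ties in favor of her slack resources in $S$.

\begin{theorem}\label{thm:cut}
Let $x$ be any NE of a polymatroid game. All NE have the same loads if and only if
\begin{equation}\label{eq:cut}
 \textstyle\sum_{i\in\mc{I}}m^i(S)\leq X(S),\quad\forall S\subseteq\mc{E}.
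\end{equation}
In that case the NE is essentially unique. If $M^i=\{x^i\}$ for every $i$, then $x$ is the only NE.
\end{theorem}

We need two known exchange properties. The first is \cite[Lemma~3.8]{HarksPoly}. The second is \cite[Lemma~3.2]{HT}, after the flow given there is decomposed into paths. Both are immediate for a simplex, which is all that the green routing game requires.

\begin{lem}\label{lem:exchange}
Let $z,z'\in\mc{X}^i$.
\begin{itemize}
\item[(a)] If $z(S)<z'(S)$, there is $h\neq0$ such that $h$ is feasible at $z$ and $-h$ is feasible at $z'$. Moreover, $h_e>0$ implies $e\in S$ and $z_e<z'_e$, and $h_e<0$ implies $e\notin S$ and $z_e>z'_e$.
\item[(b)] The vector $z'-z$ is a sum of positive multiples of directions $\one_f-\one_e$ that are feasible at $z$ and satisfy $z'_f>z_f$ and $z'_e<z_e$.
\end{itemize}
\end{lem}

\begin{proof}[Theorem~\ref{thm:cut}]
\emph{Sufficiency.} Assume~\eqref{eq:cut}, and let $y$ be a NE with $Y\neq X$. The total loads agree, so $S:=\{e:Y_e>X_e\}$ is nonempty and $Y(S)>X(S)\geq\sum_im^i(S)$. Hence $y^i(S)>m^i(S)$ for some $i$. Let $z\in M^i$ attain the minimum in the definition of $m^i(S)$, and take $h$ from Lemma~\ref{lem:exchange}(a) with $z'=y^i$. Put $p:=\nabla Q^i(z)$ and $q:=\beta^i(y)$. Optimality of $z$ and $y^i$ gives
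\begin{equation}\label{eq:ph}
 p^{\sf T}h\geq0\geq q^{\sf T}h .
\end{equation}
If $h_e>0$, then $Y_e>X_e$ and $y^i_e>z_e$, so
\[
 q_e-p_e\geq c^i_e(Y_e)-c^i_e(X_e)\geq0 .
\]
If $h_e<0$, then $Y_e\leq X_e$ and $y^i_e<z_e$, so
\[
 p_e-q_e\geq(z_e-y^i_e)\,c^{i\prime}_e(X_e)\geq0 .
\]
Thus every term of $(q-p)^{\sf T}h$ is nonnegative. By~\eqref{eq:ph}, all terms vanish and $p^{\sf T}h=0$.

For $h_e>0$ this gives $c^i_e(Y_e)=c^i_e(X_e)$. By convexity and monotonicity, $c^i_e$ is then constant on $[0,Y_e]$, so $e\in S^i$. For either sign of $h_e$ we get $c^{i\prime}_e(X_e)=0$. Hence $Q^i$ is constant along $h$, and $z+\epsilon h\in M^i$ for small $\epsilon>0$. Since $h\neq0$ and $h(\mc{E})=0$, the vector $h$ has positive entries. They lie in $S^i$, and the negative entries lie outside $S$. So $h(S^i)>0$, contrary to the choice of $z$.

\emph{Necessity.} Suppose that all NE have loads $X$, and fix $S$. For $\eta>0$, replace $c^i_e$ by $c^i_e-\eta$ for all $i$ and all $e\in S^i$, and let $y[\eta]$ be a NE of the new game. Along a sequence $\eta\to0$, these profiles converge to a NE $y$ of the original game. Then $Y=X$ and $y^i\in M^i$.

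We claim that $y^i$ maximizes $z(S^i)$ over $M^i$. Otherwise take $z\in M^i$ with $z(S^i)>y^i(S^i)$, and decompose $z-y^i$ by Lemma~\ref{lem:exchange}(b). Some direction $\one_f-\one_e$ in the decomposition has $f\in S^i$ and $e\notin S^i$. The derivative of $Q^i$ at $y^i$ is nonnegative in each direction of the decomposition and zero in the direction $z-y^i$. Hence $\beta^i_e(y)=\beta^i_f(y)$. By~\eqref{eq:steep}, $c^{i\prime}_e(X_e)=c^{i\prime}_f(X_f)=0$, so this equality reads $c^i_e(0)=c^i_f(0)$.

For small $\eta$ in the sequence, every constraint active at $y^i[\eta]$ is active at $y^i$. Thus $\one_f-\one_e$ is feasible at $y^i[\eta]$. Also $Y_f[\eta]<\chi^i_f$, so the modified marginal cost of $f$ is $c^i_f(0)-\eta$, while that of $e$ is at least $c^i_e(0)$. Player $i$ can then improve at $y[\eta]$, a contradiction. The claim gives $m^i(S)\leq y^i(S)$, and summing over $i$ proves~\eqref{eq:cut}.

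\emph{Remaining claims.} Let $y$ be a NE with $Y=X$. Then $Q^i(y^i)=Q^i(x^i)$, and the quadratic parts agree by~\eqref{eq:steep}. The linear parts are $J^i(y)$ and $J^i(x)$, so these agree as well. If every $M^i$ is a singleton, then $m^i(S)=x^i(S)$ and~\eqref{eq:cut} holds. Every NE then has its actions in the sets $M^i$ and equals $x$.
\end{proof}

If all costs are strictly increasing, then~\eqref{eq:steep} applies to every resource used by player $i$. Hence $M^i=\{x^i\}$, and we recover \cite[Theorem~4.1]{HarksPoly}. In the green routing game, condition~\eqref{eq:cut} takes the form of a Hall condition.

\begin{cor}\label{cor:hall}
Let Assumption~\ref{as:convex} hold and let $x$ be a NE. Let $Z_r$ be the total flow of the free players on route $r$, and put $F^i:=\{r\in\mc{R}:c^{i\prime}_r(X_r)=0\}$. For $S\subseteq\mc{R}$, let $\mc{I}(S)$ consist of the free players who have a slack route in $S$ or satisfy $F^i\subseteq S$. All NE have the same loads if and only if
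\begin{equation}\label{eq:hall}
 \textstyle\sum_{i\in\mc{I}(S)}D^i\leq Z(S),\quad\forall S\subseteq\mc{R}.
\end{equation}
\end{cor}
\begin{proof}
A paying player has $M^i=\{x^i\}$ by~\eqref{eq:steep}, so she cancels from~\eqref{eq:cut}. For a free player, $M^i$ consists of the actions supported on $F^i$. Thus resource $0$ plays no role, and $m^i(S)$ equals $D^i$ if $i\in\mc{I}(S)$ and $0$ otherwise.
\end{proof}

\subsection{Condition on the Cost-Free Intervals}

We now determine all families of delay costs for which essential uniqueness is guaranteed.

\begin{theorem}\label{thm:intervals}
Fix delay costs satisfying Assumption~\ref{as:convex}. The NE is essentially unique for all demands $D^i\geq0$ and all pollution costs $\alpha^i>0$ if and only if
\begin{equation}\label{eq:one}
 \big|\{r\in\mc{R}:\chi^i_r>\chi^j_r\}\big|\leq1,\quad\forall i,j\in\mc{I}.
\end{equation}
Under~\eqref{eq:one}, either every player has zero cost at every NE, or there is exactly one NE.
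\end{theorem}
\begin{proof}
Assume~\eqref{eq:one}, and suppose that a player $j$ is paying at some NE $x$. By (P1), $X_r>\chi^j_r$ for all $r$. A route that is cost-free for player $i$ then satisfies $\chi^i_r>\chi^j_r$, so she has at most one such route. Hence $M^i=\{x^i\}$ for the free players as well as the paying ones. By Theorem~\ref{thm:cut}, $x$ is the only NE.

Conversely, suppose after relabeling that $\chi^1_r>\chi^2_r$ for $r=1,2$. Put $\xi_r:=\chi^1_r$ for $r=1,2$, and $\xi_r:=\chi^2_r+1$ for the other routes. Set
\[
 \textstyle\alpha^2:=\min_rc^2_r(\xi_r)>0,\qquad D^2:=\sum_r\xi_r .
\]
Choose $D^1>0$ with $c^2_1(D^1)<\alpha^2$, and give all other players zero demand. Let player 1 use only route 1, and let player 2 play a best response.

By (P2) and the choice of $D^1$, we have $X_r<\xi_r$ on every route. So routes 1 and 2 are slack for player 1, and the profile is a NE. Also, player 2 must use ICEVs, so she is paying and her least marginal cost is $\alpha^2$. She uses routes 1 and 2, since her marginal cost on either would otherwise be below $\alpha^2$. Lemma~\ref{lem:two} now applies.
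\end{proof}

\emph{Remark:} The model in~\cite{SDAS} also admits $\alpha^i=0$. If the intervals are common to all players, this case is covered too. A player with positive cost at a NE has a positive pollution cost and no cost-free route. Then nobody has a cost-free route, and~\eqref{eq:steep} makes every $M^i$ a singleton. Thus \cite[Theorem~1]{SDAS} holds with identical intervals in place of identical functions.

\subsection{Classification under Individual Deadlines}

In~\cite{SDAS}, a delay cost arises by applying the player's penalty to the duration of the route. We now use this structure.

\begin{assum}\label{as:deadline}
All demands are positive, and $c^i_r=\bar c^i\circ T_r$. Each duration $T_r:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing, and unbounded. Each penalty $\bar c^i$ is zero up to a deadline $\tau^i\geq\max_rT_r(0)$ and strictly increasing afterwards.
\end{assum}

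Identical costs $c_r$ always have this form. Indeed, take $\tau=\max_r\chi_r$, $\bar c(t)=(t-\tau)_+$, and $T_r(X)=\tau-(\chi_r-X)_++c_r(X)$. On the other hand, $\chi^i_r=T_r^{-1}(\tau^i)$, so~\eqref{eq:one} fails as soon as $R\geq2$ and two deadlines differ. Uniqueness then depends on the instance. The following regularity is needed only for the perturbation statement below.

\begin{assum}\label{as:regular}
Each $T_r$ and each $\bar c^i$ is convex and continuously differentiable, and $\bar c^i$ has a continuous positive second derivative on $(\tau^i,\infty)$.
\end{assum}

A route is \emph{fastest} if it minimizes $T_r(X_r)$. A NE is \emph{balanced} if the free players use only fastest routes. Lemma~\ref{lem:exist} below shows that a balanced NE $y$ exists. Fix one, and put
\[
 \textstyle t_r:=T_r(Y_r),\quad t^*:=\min_rt_r,\quad\Delta:=\sum_{i:\tau^i>t^*}D^i .
\]
By (P1), the free players at $y$ are $\mc{F}:=\{i:\tau^i\geq t^*\}$, and the paying players are $\mc{P}:=\mc{I}\setminus\mc{F}$. Let $Z_r:=\sum_{i\in\mc{F}}y^i_r$. Let $\tau_{\min}$ and $\tau_{\max}$ be the earliest and latest deadlines, and define $\sigma^i>\tau^i$ by $\bar c^i(\sigma^i)=\alpha^i$. A \emph{punctual routing} of $\mc{F}$ is a choice of actions for these players that gives each of them zero cost when the other players are absent.

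\begin{theorem}\label{thm:deadlines}
Let Assumptions~\ref{as:convex} and~\ref{as:deadline} hold.
\begin{itemize}
\item[(i)] If $t^*\leq\tau_{\min}$ or $t^*\geq\tau_{\max}$, then the NE is essentially unique.
\item[(ii)] Suppose that $\tau_{\min}<t^*<\tau_{\max}$ and no player in $\mc{P}$ uses EVs at $y$. The NE is essentially unique if and only if no punctual routing of $\mc{F}$ leaves a route with duration below $\sigma:=\max_{i\in\mc{P}}\sigma^i$.
\item[(iii)] Suppose that $\tau_{\min}<t^*<\tau_{\max}$ and some player in $\mc{P}$ uses EVs at $y$. All NE have the same loads if and only if
\begin{equation}\label{eq:test}
 Z_r\geq\Delta\quad\text{for every }r\text{ with }t_r<\tau_{\max}.
\end{equation}
If~\eqref{eq:test} holds, the NE is essentially unique. If it fails and $N=2$, the NE is not essentially unique.
\item[(iv)] In case (iii), suppose that~\eqref{eq:test} fails and Assumption~\ref{as:regular} holds. Then there are a player $i$ and a smooth function $g$ with compact support in $(\tau^i,\infty)$ with the following property. For all sufficiently small $\epsilon\neq0$, the game with penalty $\bar c^i+\epsilon g$ satisfies the same assumptions, and its NE is not essentially unique.
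\end{itemize}
\end{theorem}

With equal deadlines, case (i) always applies. The proof rests on two properties of balanced NE.

\begin{lem}\label{lem:exist}
Under Assumptions~\ref{as:convex} and~\ref{as:deadline}, a balanced NE exists.
\end{lem}
\begin{proof}
A variational inequality with a continuous map on a nonempty compact convex set has a solution \cite[Cor.~2.2.5]{FP}. So for $\eta>0$ there is a profile $y[\eta]$ at which each player uses only resources minimizing $\beta^i_e+\eta T_e$, where $T_0:=0$. Along a sequence $\eta\to0$, these profiles converge to a NE $y$.

Suppose that player $i$ uses route $r$ at $y$, and that $T_s(Y_s)<T_r(Y_r)$ for some route $s$. Both facts hold at $y[\eta]$ for small $\eta$. There $\beta^i_r+\eta T_r\leq\beta^i_s+\eta T_s$, so $\beta^i_s>0$ and $T_s(Y_s[\eta])>\tau^i$. In the limit, $T_r(Y_r)>T_s(Y_s)\geq\tau^i$. Hence player $i$ is paying, and $y$ is balanced.
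\end{proof}

\begin{lem}\label{lem:extreme}
Under Assumptions~\ref{as:convex} and~\ref{as:deadline}, every NE $x$ with $X\neq Y$ satisfies $\min_rT_r(X_r)<t^*$.
\end{lem}
\begin{proof}
The set $S:=\{e\in\mc{E}:X_e<Y_e\}$ is nonempty, so $x^i(S)<y^i(S)$ for some $i$. Choose $e\in S$ with $x^i_e<y^i_e$ and $f\notin S$ with $x^i_f>y^i_f$. Player $i$ uses $e$ at $y$ and $f$ at $x$. Monotonicity and the equilibrium conditions give
\[
 \beta^i_e(x)\leq\beta^i_e(y)\leq\beta^i_f(y)\leq\beta^i_f(x)\leq\beta^i_e(x).
\]
Suppose that $i\in\mc{P}$. Then the first inequality is strict if $e$ is a route, and the third is strict if $f$ is a route. Since $e\neq f$, this is a contradiction. Hence $i\in\mc{F}$, and $e$ is a fastest route at $y$. It follows that $T_e(X_e)<T_e(Y_e)=t^*$.
\end{proof}

In particular, all balanced NE have the same loads, and the players in $\mc{F}$ are free at every NE.

\begin{proof}[Theorem~\ref{thm:deadlines}]
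(i) If $t^*\leq\tau_{\min}$, then $\mc{F}=\mc{I}$ and all equilibrium costs are zero. If $t^*\geq\tau_{\max}$, nobody has a slack route at $y$. The players in $\mc{I}(S)$ then send all their demand through $S$, so~\eqref{eq:hall} holds at $y$.

(ii) Each $i\in\mc{P}$ uses only ICEVs at $y$, so $\alpha^i\leq\bar c^i(t^*)$. Hence $\sigma\leq t^*$. By (P2) and Lemma~\ref{lem:extreme}, essential uniqueness fails if and only if a player in $\mc{P}$ uses EVs at some NE. At such a NE, a route that she uses has duration below $\sigma$. Deleting the flows of $\mc{P}$ then leaves a punctual routing of $\mc{F}$ with a duration below $\sigma$.

Conversely, fix a punctual routing in which route $r$ has duration below $\sigma$. Let the players in $\mc{P}$ play a NE of the game induced by these fixed flows. By (P2), each route they use has duration below $\sigma\leq t^*$, and so is cost-free for all of $\mc{F}$. The other routes are unchanged. The players in $\mc{F}$ thus keep zero cost, and the whole profile is a NE. Some player in $\mc{P}$ uses EVs, since otherwise a player with $\sigma^i=\sigma$ would gain by entering $r$.

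(iii) Let $\mc{R}^*$ be the set of fastest routes at $y$. All route loads are positive because $t^*>\tau_{\min}$. Hence $F^i=\{r:t_r\leq\tau^i\}\supseteq\mc{R}^*$ for $i\in\mc{F}$. Also $\Delta>0$, and $Z$ vanishes outside $\mc{R}^*$.

Assume~\eqref{eq:hall} and let $t_r<\tau_{\max}$. Then $\mc{I}(\{r\})\neq\emptyset$, so $Z_r>0$ and $r\in\mc{R}^*$. Now $r$ is slack for every player with $\tau^i>t^*$, which gives $Z_r\geq\Delta$.

Assume~\eqref{eq:test} instead. Then every route that is slack for some player lies in $\mc{R}^*$. If $S$ misses $\mc{R}^*$, the left side of~\eqref{eq:hall} is zero. If $S$ contains $\mc{R}^*$, the right side is the total demand of $\mc{F}$. In the remaining case the left side is $\Delta\leq Z(S)$. So~\eqref{eq:test} is equivalent to~\eqref{eq:hall}, and Corollary~\ref{cor:hall} and Theorem~\ref{thm:cut} apply.

Next we note that, at any NE, a paying player who uses EVs uses every fastest route. Her marginal cost on a used route strictly exceeds its penalty, which is at least her marginal cost on an unused fastest route.

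Now let $N=2$ with $\tau^1>t^*>\tau^2$, and let~\eqref{eq:test} fail. At least two routes have $t_r<\tau^1$, since a single one would carry $Z_r=D^1=\Delta$. Player 2 uses the fastest routes by the last paragraph, and the other routes because their loads are positive. Lemma~\ref{lem:two} applies to $y$.

(iv) By (iii) and Lemma~\ref{lem:extreme}, some NE $x$ has $\theta:=\min_rT_r(X_r)<t^*$. Let $i\in\mc{P}$ use EVs at $y$, so that $0<J^i(y)<\alpha^iD^i$. If $J^i(x)\neq J^i(y)$, take $g=0$. Otherwise she is paying and uses EVs at $x$ too. Then $\theta>\tau^i$, and she uses every route of duration $\theta$. Her marginal costs on these routes are equal and have the form
\[
 \bar c^i(\theta)+x^i_rT_r'(X_r)\,\bar c^{i\prime}(\theta).
\]
Hence $x^i_rT'_r(X_r)$ has a common value $w>0$ on them.

Choose a smooth $g$ with $g(\theta)=1$ and $g'(\theta)=-1/w$, supported in a compact interval of $(\tau^i,\infty)$ that contains no other duration occurring at $x$ or $y$. By Assumption~\ref{as:regular}, $\bar c^i+\epsilon g$ has a positive second derivative on $(\tau^i,\infty)$ for small $|\epsilon|$, so all assumptions are preserved. No marginal cost at $x$ or $y$ changes, so both remain NE. The cost $J^i(y)$ is unchanged, whereas $J^i(x)$ changes by $\epsilon$ times her positive flow on the routes of duration $\theta$.
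\end{proof}

Theorem~\ref{thm:deadlines} yields a criterion that requires no equilibrium computation. For $t\geq\tau_{\min}$, let $K(t):=\sum_rT_r^{-1}(t)$ be the amount that EVs can deliver within time $t$.

\begin{cor}\label{cor:demands}
Let $R\geq2$. Fix demands, deadlines, and convex continuously differentiable durations as in Assumption~\ref{as:deadline}. The NE is essentially unique for all convex continuously differentiable penalties with these deadlines and all $\alpha^i>0$ if and only if
\begin{equation}\label{eq:demands}
 \sum_{i\in\mc{I}}D^i\leq K(\tau_{\min})\quad\text{or}\quad\sum_{i:\tau^i=\tau_{\max}}D^i\geq K(\tau_{\max}).
\end{equation}
\end{cor}
\begin{proof}
The first inequality forces some route to have duration at most $\tau_{\min}$. Conversely, if $t^*\leq\tau_{\min}$, all demand travels on fastest routes at $y$. So the first inequality is equivalent to $t^*\leq\tau_{\min}$. If $t^*<\tau_{\max}$, the players with the latest deadline use only routes of duration $t^*$, so the second inequality fails. Thus~\eqref{eq:demands} implies case (i).

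Suppose that both inequalities fail. Then $\tau_{\min}<\tau_{\max}$. Put $D:=\sum_iD^i$, and choose $t$ slightly below $\min\{\tau_{\max},K^{-1}(D)\}$, so that $t>\tau_{\min}$ is not a deadline and
\begin{equation}\label{eq:window}
 \textstyle\sum_{i:\tau^i>t}D^i<K(t)<D .
\end{equation}
Let $\bar c^i(s)=(s-\tau^i)_+^p$. Set $\alpha^i=\bar c^i(t)$ if $\tau^i<t$, and $\alpha^i=1$ otherwise. Take $p\geq3$ so large that
\begin{equation}\label{eq:power}
 \bar c^i(\tau^k)+D^i\,T_1'(T_1^{-1}(\tau^k))\,\bar c^{i\prime}(\tau^k)<\bar c^i(t)
\end{equation}
whenever $\tau^i<\tau^k<t$.

If $t^*\geq t$, then by (P2) only players with $\tau^i>t$ use EVs, contrary to~\eqref{eq:window}. So $\tau_{\min}<t^*<t$. Each paying player has $\sigma^i=t>t^*$ and therefore uses EVs. We are in case (iii). Every route is fastest or is used by a paying player, so $t_r<t<\tau_{\max}$ for all $r$.

Suppose that~\eqref{eq:test} holds. Then every route is fastest, and $\mc{F}$ has demand at least $R\Delta>\Delta$. So $t^*$ is a deadline, and by~\eqref{eq:power} nobody uses ICEVs. This gives $D=K(t^*)<K(t)$, contrary to~\eqref{eq:window}. Hence~\eqref{eq:test} fails, and part (iv) supplies the required penalties.
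\end{proof}

\section{COMPUTATIONAL COMPLEXITY}
\label{sec:hard}

The tests in cases (i) and (iii) of Theorem~\ref{thm:deadlines} can be read off a balanced NE, whereas case (ii) involves a packing problem. That case has no polynomial-time test unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix an integer $p\geq2$. Deciding essential uniqueness is coNP-hard for three players with linear durations and penalties $(t-\tau^i)_+^p$, even if a balanced NE is given.
\end{theorem}
\begin{proof}
Subset Sum asks whether some of the positive integers $a_1,\ldots,a_n$ add up to a positive integer $B$. It is NP-complete~\cite{GJ}. We may assume that all these numbers are even and that $B<\sum_{r\leq n}a_r$. Put $a_{n+1}:=1$, and take $n+1$ routes with $T_r(X)=X/a_r$. Set all $\alpha^i=1$, $(\tau^1,\tau^2,\tau^3)=(B+1,B,0)$, and
\[
 \textstyle D^1=B(B+1),\quad D^2=B\big(\sum_{r\leq n}a_r-B\big),\quad D^3=1 .
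\]
Then $D^1+D^2=B\,a(\mc{R})$. Let players 1 and 2 split their demands in proportion to $a_r$, and let player 3 use ICEVs. Every duration is $B$, so this is a balanced NE in case (ii), with $\mc{F}=\{1,2\}$ and $\sigma=1$.

Suppose that $a(A)=B$ for some $A\subseteq\{1,\ldots,n\}$. Player 1 can fill the routes in $A$ to duration $B+1$, and player 2 can fill the other routes $r\leq n$ to duration $B$. This routing is punctual and leaves route $n+1$ empty.

Conversely, take a punctual routing with loads $X$ in which some route $s$ has duration below $1$. Let $A$ be the set of routes with duration above $B$. Since $X(\mc{R})=B\,a(\mc{R})$,
\[
 X(A)-B\,a(A)\geq Ba_s-X_s>B-1 .
\]
Only player 1 uses $A$. Hence $X(A)\leq(B+1)a(A)$, which gives $a(A)\geq B$. Also $X(A)\leq B(B+1)$, which gives $a(A)\leq B$. Thus $a(A)=B$, and $n+1\notin A$ by parity.

By Theorem~\ref{thm:deadlines}(ii), the NE is essentially unique exactly when the Subset Sum instance has no solution.
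\end{proof}

\section{NUMERICAL EXAMPLES}
\label{sec:num}

All examples have two routes with $T_r(X)=X$.

\subsection{Dependence on the Demand}
Consider Example~\ref{ex:first} with a variable demand $D^1=d>0$. The deadlines are $3$ and $1$, and $\sigma^i=2$ for player $i=2$. For $d<4$ we are in case (iii), and~\eqref{eq:test} fails because both routes have duration below $3$. For $4\leq d<6$ we are in case (ii) with $t^*=d/2$. Player 1 can reduce the duration of a route to $d-3$ and no further, so the test reads $d\geq5$. For $d\geq6$ we are in case (i). The NE is therefore essentially unique if and only if $d\geq5$. By Corollary~\ref{cor:demands}, it is so for all penalties and pollution costs if and only if $d\geq6$.

\subsection{Uniqueness with Three Different Deadlines}
Take quadratic penalties with deadlines $(3,2,1)$. Let $D^1,D^2>0$ with $D^1+D^2=2$, and let $D^3=10$ and $\alpha^3=3$. At a balanced NE, players 1 and 2 split evenly and player 3 sends one unit through each route. Then $t^*=2$, $Z_r=1$, and $\Delta=D^1$. So the loads are unique if and only if $D^1\leq1$. In that range player 1 has two slack routes, but player 2 offsets each of her moves.

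\subsection{Different Loads with Equal Costs}
The perturbation in Theorem~\ref{thm:deadlines}(iv) cannot be omitted for $N=3$. Let player 1 have a quadratic penalty with deadline $6$, and demand $1$. Let players 2 and 3 have deadline $4$, demand $12$, pollution cost $1$, and penalty
\[
 \bar c(4+u)=u^2/(1+u^2),\quad0\leq u\leq1/2,
\]
continued with a continuous positive second derivative. Convexity gives $\bar c(6)>1$. By (P2), both route loads are below $6$ at every NE. Hence player 1 is free and the other two use ICEVs.

If player 1 places $z\in[0,1]$ on a route, each of the others sends $w=(1-\bar c(X))/\bar c'(X)$ through it, where $X=z+2w>4$. As $w$ decreases in $X$, there is only one solution. It is $X=4+u$ and $w=(1+u^2)/(2u)$ with $u=1/(4-z)$. Relative to ICEVs, each of them saves
\[
 w\,(1-\bar c(X))=(4-z)/2
\]
on this route. Thus every split of player 1 gives a NE, and the loads vary with the split. Yet players 2 and 3 always pay $12-7/2$.

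\section{CONCLUSION}
\label{sec:conc}

For convex delay costs and positive pollution costs, a comparison of the cost-free intervals decides whether essential uniqueness is guaranteed in the green routing game. For a single game, a cut condition decides uniqueness of the loads, also under polymatroid constraints. With individual deadlines, a balanced NE decides essential uniqueness apart from cost coincidences among three or more players, which small perturbations of regular penalties destroy. One regime requires a packing test and is coNP-hard. It remains open whether such coincidences can occur with affine durations and quadratic penalties.

\end{document}
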